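# Reconstruction of a Matrix in Gaussian Noise of Unknown Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a reconstruction scheme can follow the orthogonally invariant oracle when an $m\times n$ matrix of rank at most $r<m\le n$ is observed in Gaussian noise of unknown variance. The singular values of the signal are unrestricted. First we determine the minimax error for estimating the variance, up to constant factors, for all $m$, $n$ and $r$. Then we construct a scheme whose excess loss over the oracle has minimax order when $m$ is large and $r\ge m^{3/4}\log^2m$. For square matrices, the oracle can be matched if and only if $n-r\gg n/\log n$. For any other fixed aspect ratio, it can be matched if and only if $m-r=m^{1-o(1)}$. When $r$, $m-r$ and $n$ are proportional, the best possible excess loss per entry is of order $\sigma^2/\log^4n$, although it is polynomially small when the variance is known.

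## 1 Introduction

A data matrix is commonly denoised by shrinking its singular values. The right amount of shrinkage depends on the noise level, which usually has to be inferred from the same matrix. In this paper we determine when this can be done, and at what cost.

We observe the $m\times n$ matrix
$$Y=A+\sigma W,\qquad W_{ij}\ \text{i.i.d. }N(0,1),\qquad m\le n,$$
where both $A$ and $\sigma>0$ are unknown. A reconstruction scheme is a map $g:\mathbb R^{m\times n}\to\mathbb R^{m\times n}$, and its loss is $\|g(Y)-A\|_F^2$. We write $\langle A,B\rangle=\operatorname{tr}(A'B)$, and $Y=\sum_{i\le m}d_iu_iv_i'$ for the singular value decomposition, with $d_1\ge\dots\ge d_m$.

A scheme is *orthogonally invariant* if $g(UYV')=Ug(Y)V'$ for all orthogonal $U,V$. Shabalin and Nobel (2010, Corollary 7) showed that such a scheme has the form $\sum c_iu_iv_i'$. Their benchmark is the oracle that chooses the $c_i$ with knowledge of $A$,
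$$G^*(Y)=\sum_i\langle A,u_iv_i'\rangle\,u_iv_i'.$$
Since $G^*$ is a projection of $A$, the loss of an invariant scheme exceeds that of the oracle by exactly $\|g(Y)-G^*(Y)\|_F^2$. We call this quantity the *excess loss*.

Some restriction on $A$ is needed, because a signal with i.i.d. Gaussian entries cannot be told from noise. We assume only that $\operatorname{rank}A\le r$, where $1\le r<m$.

### 1.1 Earlier Work

Shabalin and Nobel estimate $\sigma$ by fitting a Marčenko–Pastur law to the singular values of $Y$, and then apply a shrinker derived for fixed rank. In their simulations, with ranks up to $m/10$, the procedure comes close to the oracle. Gavish and Donoho (2014, 2017) and Nadakuditi (2014) developed the optimality theory for fixed rank. Other variance estimators were studied by Kritchman and Nadler (2008), Chételat and Wells (2014), Passemier, Li and Yao (2017) and Azadkia (2018). These methods are designed for signals that leave the bulk of the spectrum essentially unchanged.

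For rank proportional to the dimension, optimal shrinkers were derived by Bun et al. (2016), Troiani et al. (2022) and Pourkamali and Macris (2024). They take the noise distribution as known.

The closest minimax results concern a sparse vector in Gaussian noise. There the optimal rate for the variance was found by Comminges et al. (2021) and Kotekal and Gao (2024). Their Fourier methods use the independence of the observations, which singular values lack.

### 1.2 Main Results

Throughout, $N=\sqrt{mn}$, $k=m-r$, $\ell=n-m$ and $\gamma=\ell/n$. Define
$$J=\frac1\gamma\log\Big(1+\frac{\gamma m}{k}\Big),\qquad \rho=r\,\min\Big\{1,\frac{J}{\log 2r}\Big\}^2,$$
with $J=m/k$ when $m=n$. Note that $\log(1+m/k)\le J\le m/k$. The main cases are as follows.

| Range | Order of $\rho$ |
|---|---|
| $r\le m/2$ | $r/\log^2 2r$ |
| $r\ge m/2$, $n=m$ | $n\min\{1,\ n/(k\log n)\}^2$ |
| $r\ge m/2$, $n\ge 2m$ | $m\log^2(m/k)/\log^2m$ |

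Fix $\alpha\in(0,1/4]$. Let $\mathcal R_\alpha$ be the infimum of those $x$ for which some scheme $g$ satisfies
$$P\big(\|g(Y)-G^*(Y)\|_F^2>x\sigma^2\big)\le\alpha\quad\text{for all }\sigma>0\text{ and all }A\text{ of rank at most }r.$$
Define $\mathcal V_\alpha$ in the same way for estimators $\hat\sigma\in[0,\infty]$, using the event $|1-\sigma^2/\hat\sigma^2|>x$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

**Theorem 1.** *For all $1\le r<m\le n$,*
$$c\rho^2-1\le\mathcal R_\alpha\le C_\alpha(\rho^2+m^{3/2}).$$
*If $\rho\le c_\alpha N$, the upper bound is attained by the scheme (10), which does not depend on $r$. Otherwise it is attained by $g(Y)=Y$.*

**Theorem 2.** *For all $1\le r<m\le n$,*
$$c\rho/N\le\mathcal V_\alpha\le C_\alpha\,\rho/N.$$
*The upper bound is attained by an estimator that does not depend on $r$.*

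Theorem 2 is sharp in every case. Theorem 1 is sharp for large $m$ when $r\ge m^{3/4}\log^2m$; for smaller ranks its bounds need not meet.

Say that *the oracle can be matched* along a sequence $(m,n,r)$ if there are schemes whose excess loss, divided by $\sigma^2mn$, tends to zero in probability, uniformly in $\sigma$ and in $A$ of rank at most $r$.

**Corollary 3.** *Let $n\to\infty$.*

*(a) If $m=n$, the oracle can be matched if and only if $(n-r)\log n/n\to\infty$.*

*(b) If $m/n$ has a limit in $(0,1)$, the oracle can be matched if and only if $\log(m-r)/\log m\to1$.*

*The same conditions characterize uniformly consistent estimation of $\sigma$.*

*Proof.* Each condition is equivalent to $\rho/N\to0$. Apply the lower bounds with $\alpha=1/4$, and the upper bounds with $\alpha$ tending to zero sufficiently slowly. ∎

For example, a square model of rank $n-n/\log n$ leaves $n^2/\log^2n$ residual degrees of freedom, yet its noise variance cannot be estimated consistently.

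### 1.3 Outline

Section 2 compares the singular values of $Y$ with their deterministic approximation, uniformly in $A$. Section 3 constructs the proposed scheme, whose variance estimate is the largest amount of Gaussian noise that the observed spectrum can contain. Section 4 proves the lower bounds by hiding part of the noise inside a signal of rank $r$. Three lemmas used there are proved in the Appendix.

## 2 Matrix Reconstruction and Random Matrix Theory

Let $\mathcal M$ be the set of measures of mass $m$ on $[0,\infty)$. Let $\nu_B$ be the counting measure of the singular values of a matrix $B$. For $\nu\in\mathcal M$ and $\eta=\operatorname{Im}\zeta>0$, put
$$q_\nu(\zeta)=\int\frac{\zeta}{x^2-\zeta^2}\,\nu(dx),\qquad q_B=q_{\nu_B}.$$
This is the Stieltjes transform of the symmetrization of $\nu$. Hence $|q_\nu|\le m/\eta$, and $\operatorname{Im}q_\nu$ has integral $\pi m$ along every horizontal line.

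For $t>0$ and $\operatorname{Im}q\ge0$, define
$$\zeta_2=\zeta+tq,\qquad \zeta_1=\zeta_2-\frac{t\ell}{\zeta},\qquad \Phi_{\nu,t}(q)=\int\frac{\zeta_2}{x^2-\zeta_1\zeta_2}\,\nu(dx).$$
The integrand is the top left entry of the inverse of $\begin{pmatrix}-\zeta_1&x\\x&-\zeta_2\end{pmatrix}$, and $\operatorname{Im}\zeta_1\ge\operatorname{Im}\zeta_2=\eta+t\operatorname{Im}q$. Therefore
$$|\Phi_{\nu,t}(q)|\le\frac{m}{\eta+t\operatorname{Im}q},\qquad|\partial_q\Phi_{\nu,t}(q)|\le\frac{tm}{\eta^2}.\tag{1}$$

We use the following result of Dozier and Silverstein (2007), restated in this notation.

**Theorem A.** *For $\nu\in\mathcal M$ and $t>0$ there is $\nu^t\in\mathcal M$ with the following property. Let $A_j$ and $W_j$ be independent $jm\times jn$ matrices, with $W_j$ standard Gaussian. If $j^{-1}\nu_{A_j}\to\nu$ weakly almost surely, then $j^{-1}\nu_{A_j+\sqrt{t/j}\,W_j}\to\nu^t$ weakly almost surely. The transform $q=q_{\nu^t}(\zeta)$ satisfies $q=\Phi_{\nu,t}(q)$.*

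It follows that $(\nu^t)^{t'}=\nu^{t+t'}$. When $\nu$ is concentrated at zero, $\nu^t$ is the Marčenko–Pastur law $\mathrm{MP}_t$. Its support has endpoints $\sqrt t(\sqrt n\pm\sqrt m)$, its density is at most $\sqrt{m/t}$, and $\int x^2\,d\mathrm{MP}_t=tmn$.

The first proposition says that a signal makes the singular values stochastically larger. The argument is that of Perlman and Olkin (1980).

**Proposition 4.** *If $F\ge0$ is nonincreasing in each coordinate, then $\mathbb EF(d_1,\dots,d_m)$ is largest when $A=0$. Consequently $\int f\,d\nu^t\le\int f\,d\mathrm{MP}_t$ for every $\nu\in\mathcal M$ and every continuous nonincreasing $f\ge0$.*

*Proof.* Take $\sigma=1$. For $A=0$, the density of the ordered singular values is proportional to $\prod_{i<j}(d_i^2-d_j^2)\prod_id_i^\ell e^{-d_i^2/2}$, which is log-supermodular. For general $A$ it is multiplied by a constant times $\mathbb E\exp\langle UAV',\operatorname{diag}(d)\rangle$, with $U,V$ independent and Haar distributed. This factor is even and convex in each $d_i$, hence nondecreasing. The FKG inequality gives the first claim, and Theorem A then gives the second. ∎

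We compare spectra at noise level $s$ by the distance
$$D_s(\mu,\nu)^2=\int_{2s\sqrt m}^\infty\int_{\mathbb R}|q_\mu(x+i\eta)-q_\nu(x+i\eta)|^2\,dx\,d\eta .$$
It is nonincreasing in $s$, and is unchanged when $\mu$, $\nu$ and $s$ are rescaled together.

**Proposition 5.** *The following hold for every $A$.*

*(a) If $\sigma=1$ and $\eta\ge1$, then $\mathbb E(\operatorname{Im}q_Y)^2\le8\sqrt m\;\mathbb E\operatorname{Im}q_Y$.*

*(b) $\mathbb E\,D_\sigma(\nu_Y,\nu_A^{\sigma^2})^2\le3$.*

*Proof.* Take $\sigma=1$. Write $\tilde B=\begin{pmatrix}0&B\\B'&0\end{pmatrix}$ and $R=(\tilde Y-\zeta)^{-1}$, and let $\Pi$ be the projection on the first $m$ coordinates. Then
$$\operatorname{tr}\Pi R=q_Y,\qquad\operatorname{tr}(I-\Pi)R=q_Y-\ell/\zeta,\qquad\|R\Pi\|_F^2=\operatorname{Im}q_Y/\eta .$$
Put $q=\mathbb Eq_Y$ and $y=\operatorname{Im}q$. Since $\|\nabla q_Y\|^2\le4\|R\Pi R\|_F^2$, the Poincaré inequality gives $\mathbb E|q_Y-q|^2\le4y/\eta^3$.

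Let $\Gamma=(\tilde A-\operatorname{diag}(\zeta_1I_m,\zeta_2I_n))^{-1}$, with $\zeta_1,\zeta_2$ formed from this $q$ and $t=1$. Gaussian integration by parts in $(\tilde A+\tilde W-\zeta)R=I$ gives $\mathbb ER=\Gamma+\Gamma\,\mathbb E(\Delta R)$. Here $\Delta$ is the sum of $(q_Y-q)I$ and the two off-diagonal blocks of $R$, so $\|\Delta\|\le|q_Y-q|+1/\eta$. Take the trace against $\Pi$ and use $\|\Gamma\|\le1/(\eta+y)$:
$$|q-\Phi_{\nu_A,1}(q)|\le\frac{\sqrt m}{\eta+y}\sqrt{\frac y\eta}\,\Big(2\sqrt{\frac y{\eta^3}}+\frac1\eta\Big).\tag{2}$$

If $\eta\ge1$ and $y\ge1$, then (1) and (2) give $y\le m/y+3\sqrt m$. Thus $y\le4\sqrt m$ whenever $\eta\ge1$. Part (a) follows from $\mathbb E(\operatorname{Im}q_Y)^2\le y^2+4y$.

If $\eta\ge2\sqrt m$, then $y\le m/\eta$ shows that the right side of (2) is at most $\sqrt{y/\eta^3}$. By (1), $\Phi_{\nu_A,1}$ is $\frac14$-Lipschitz, so $|q-q_{\nu_A^1}|\le\frac43\sqrt{y/\eta^3}$. Hence $\mathbb E|q_Y-q_{\nu_A^1}|^2\le6y/\eta^3$. The integral of this bound over $\eta\ge2\sqrt m$ is $6\pi/8<3$. ∎

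## 3 Proposed Reconstruction Method

### 3.1 Known Noise Variance

For a bandwidth $\eta>0$, let
$$\kappa(x)=\frac{x}{x^2+\eta^2},\qquad\psi(x)=1-x\kappa(x)=\frac{\eta^2}{x^2+\eta^2},$$
and define
$$H_\eta(Y)=\sum_ih_iu_iv_i',\qquad h_i=\ell\kappa(d_i)+\sum_{j\ne i}\big[\kappa(d_i-d_j)+\kappa(d_i+d_j)\big].$$
The scheme $Y-\sigma^2H_\eta(Y)$ is a smoothed empirical version of the shrinkers of Bun et al. (2016) and Troiani et al. (2022). We need a bound for it that holds for all signals.

**Proposition 6.** *For every $A$ and every $\eta\in[\sigma,4\sigma]$,*
$$\mathbb E\|Y-\sigma^2H_\eta(Y)-G^*(Y)\|_F^2\le C\sigma^2m^{3/2}.$$

*Proof.* Take $\sigma=1$, and write $H=H_\eta$ and $\hat A=Y-H$.

*Step 1: a smoothed projection.* Let $\mathcal P_Y(B)$ be the upper right block of
$$\frac\eta2\int_{\mathbb R}e^{-\eta|s|}\,e^{is\tilde Y}\tilde Be^{-is\tilde Y}\,ds .$$
This operator is smooth in $Y$, with bounded derivatives. Complete $v_1,\dots,v_m$ to an orthonormal basis. Diagonalizing $\tilde Y$ shows that $\mathcal P_Y$ fixes each $u_iv_i'$, and that its other eigenvectors are those in the table.

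| Eigenvector | Eigenvalue of $\mathcal P_Y$ | Eigenvalue of $\nabla X$ |
|---|---|---|
| $u_iv_j'+u_jv_i'$, $i<j\le m$ | $\psi(d_i-d_j)$ | $(x_i-x_j)/(d_i-d_j)$ |
| $u_iv_j'-u_jv_i'$, $i<j\le m$ | $\psi(d_i+d_j)$ | $(x_i+x_j)/(d_i+d_j)$ |
| $u_iv_j'$, $i\le m<j$ | $\psi(d_i)$ | $x_i/d_i$ |

The last column refers to the Jacobian of a smooth invariant map $X(Y)=\sum x_iu_iv_i'$, at a point where the $d_i$ are distinct and positive. It follows by differentiating the invariance relation (compare Candès, Sing-Long and Trzasko, 2013). On the span of the $u_iv_i'$, the Jacobian is $(\partial x_i/\partial d_j)$. The table gives
$$\operatorname{tr}\big[(I-\mathcal P_Y)\nabla X\big]=\langle H,X\rangle.\tag{3}$$

Define $H^\circ(Y)$ by $\langle H^\circ,B\rangle=\operatorname{div}_Y\mathcal P_Y(B)$ for constant $B$. The map $H^\circ$ is invariant, so it is a combination of the $u_iv_i'$. Taking the divergence of the identity $X=\mathcal P_Y(X)$ gives $\operatorname{div}X=\langle H^\circ,X\rangle+\operatorname{tr}(\mathcal P_Y\nabla X)$. Comparison with (3), for $X=u_iv_i'$, shows that $H^\circ=H$. In particular, $H$ is smooth with bounded derivatives.

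*Step 2: integration by parts.* The operator $\mathcal P_Y$ dominates the projection that defines $G^*$, and $\mathcal P_YY=Y$. By the identity of Stein (1981),
$$\mathbb E\|G^*\|_F^2\le\mathbb E\langle Y-W,\mathcal P_YA\rangle=\mathbb E\langle\hat A,A\rangle .$$
Also $\langle\hat A,G^*\rangle=\langle\hat A,A\rangle$. A second use of Stein's identity, together with (3), yields
$$\mathbb E\|\hat A-G^*\|_F^2\le\mathbb E\langle\hat A,W-H\rangle=\mathbb E\operatorname{tr}\mathcal P_Y-\mathbb E\operatorname{tr}(\mathcal P_Y\nabla H).\tag{4}$$

*Step 3: positivity.* Let $x,y,z$ range over the $2m$ numbers $\pm d_i$, and put
$$S=\sum_{x,y}\big(1+\ell\psi(x)\big)\psi(x-y).$$
Clearly $\operatorname{tr}\mathcal P_Y\le S$. We claim that $\operatorname{tr}(\mathcal P_Y\nabla H)\ge-CS$.

We have $h_i=f(d_i)$ for the odd function $f(w)=\ell\kappa(w)+\sum_z\kappa(w-z)-\kappa(2w)$. With square brackets denoting divided differences,
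$$\operatorname{tr}(\mathcal P_Y\nabla H)=\sum_i\frac{\partial h_i}{\partial d_i}+\frac14\sum_{|x|\ne|y|}\psi(x-y)f[x,y]+\frac\ell2\sum_x\psi(x)f[x,0].$$
Since $\eta\ge1$,
$$\kappa[a,b]=\frac{\eta^2-ab}{(\eta^2+a^2)(\eta^2+b^2)},\qquad|\kappa[a,b]|\le\frac{\psi(a)+\psi(b)}2 .$$
So at a cost of $O(S)$ we may drop the first sum, drop the term $\kappa(2w)$ from $f$, and include the pairs with $|x|=|y|$. What remains is
$$\frac14\sum_{x,y,z}T(x,y,z)+\frac\ell4\sum_{x,y}\big[T(x,y,0)+2T(x,0,y)\big]+\frac{\ell^2}2\sum_xT(x,0,0),$$
where
$$T(x,y,z)=\eta^{-4}\psi(x-y)\psi(y-z)\psi(z-x)\big[\eta^2-(x-z)(y-z)\big].$$

The third sum is nonnegative. Each summand of the second is at most $C\psi(x-y)(\psi(x)+\psi(y))$ in absolute value, so that term is $O(S)$.

For the first sum, consider the matrix
$$Q_{xy}=\big(1+i(x-y)/\eta\big)^{-1}=\int_0^\infty e^{-s}e^{-is(x-y)/\eta}\,ds .$$
Both $Q$ and its complex conjugate $\bar Q$ are positive semidefinite. After averaging over permutations of $(x,y,z)$, both $\eta^2T(x,y,z)$ and $\operatorname{Re}(Q_{xy}Q_{yz}\bar Q_{zx})$ become
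$$\psi(x-y)\psi(y-z)\psi(z-x)\Big[1-\frac{(x-y)^2+(y-z)^2+(z-x)^2}{6\eta^2}\Big].$$
Thus $\sum T(x,y,z)=\eta^{-2}\operatorname{tr}(Q^2\bar Q)\ge0$. This proves the claim, so the right side of (4) is at most $C\,\mathbb ES$.

*Step 4: the size of $S$.* Let $\Lambda(w)=\sum_x\psi(w-x)=2\eta\operatorname{Im}q_Y(w+i\eta)$. The function $\psi$ changes by a bounded factor over any unit interval. Hence $S\le C\int(1+\ell\psi)\Lambda^2\,dw$. By Proposition 5(a) and the convolution bound $\psi*\psi\le C\psi$,
$$\mathbb ES\le C\sqrt m\,\Big(m+\ell\,\mathbb E\sum_i\psi(d_i)\Big).$$
The last term is at most $m$ if $\ell\le1$. If $\ell\ge2$, Proposition 4 bounds it by $16\ell\,\mathbb E\operatorname{tr}(WW')^{-1}=16\ell m/(\ell-1)$. ∎

### 3.2 Estimation of the Noise Variance

Put $L=\sqrt{12/\alpha}$. Call $s>0$ *feasible* if
$$s(\sqrt n-L\sqrt m)<d_m\quad\text{and}\quad D_s(\nu_Y,\nu^{s^2})<L\ \text{ for some }\nu\in\mathcal M.$$
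Let $\hat\sigma$ be the supremum of the feasible values, or zero if there are none.

Like the estimator of Shabalin and Nobel, $\hat\sigma$ is based on a distance between spectra, but the signal spectrum $\nu$ is now left free. The idea of extracting the largest Gaussian component appears in Lindsay (1989) for scalar mixtures.

**Proposition 7.** *If $\operatorname{rank}A\le r<m$, then with probability at least $1-\alpha/2$,*
$$0\le1-\sigma^2/\hat\sigma^2\le C_\alpha\,\rho/N .$$

*Proof.* In this proof $c$ and $C$ may depend on $\alpha$. Consider the event
$$D_\sigma(\nu_Y,\nu_A^{\sigma^2})<L,\qquad\sigma(\sqrt n-L\sqrt m)<d_m\le\sigma(\sqrt n+L).$$
The first inequality fails with probability at most $\alpha/4$, by Proposition 5(b). The second fails with probability at most $e^{-(L-1)^2/2}\le\alpha/12$, by Proposition 4 and the standard bound for the smallest singular value of $W$ (Davidson and Szarek, 2001). For the third, choose a unit vector $u$ with $A'u=0$. Then $d_m\le\sigma\|W'u\|$, so it fails with probability at most $e^{-L^2/2}\le\alpha/12$.

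On this event $\sigma$ is feasible, so $\hat\sigma\ge\sigma$. Let $s>\sigma$ be feasible, with corresponding measure $\nu$, and rescale so that $s=1$. Put
$$t=1-\sigma^2,\qquad\tau=tn/N,\qquad\mu=\nu^t .$$
We must show that $m\tau\le C\rho$. The two bounds on $d_m$ give $(1-\sigma)\sqrt n\le2L\sqrt m$, and hence
$$\tau\le4L.\tag{5}$$

*Step 1: removing the common noise.* Let $q$ and $\tilde q$ be the transforms of $\nu_A^{\sigma^2}$ and $\mu^{\sigma^2}=\nu^1$. These measures are at $D_1$-distance at most $2L$. By the mean value property, $|q-\tilde q|\le C/\sqrt m$ for $\eta\ge3\sqrt m$. The fixed point equations and (1) then give
$$\Big|\zeta_2\int\frac{(\nu_A-\mu)(dx)}{x^2-\zeta_1\zeta_2}\Big|=\big|\Phi_{\nu_A,\sigma^2}(q)-\Phi_{\mu,\sigma^2}(q)\big|\le\frac C{\sqrt m},\tag{6}$$
where $\zeta_1,\zeta_2$ are formed from $q$ and $\sigma^2$.

Let $M$ be a large constant, and take $\zeta=\sqrt{n+Nw}$ with $|w-iM|\le3M/4$. Then $n/2\le|\zeta|^2\le3Mn$ and $\eta\ge\sqrt{Mm}/14$, so $|q|\le14\sqrt{m/M}$. For large $M$ it follows that (6) applies and that $|\zeta_2|\ge\sqrt n/2$. Moreover,
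$$\zeta_1\zeta_2=Nw+(m+t\ell)+\sigma^2q\,(2\zeta+\sigma^2q-\sigma^2\ell/\zeta).$$
By (5), $|\zeta_1\zeta_2/N-w|$ is bounded independently of $M$. Fix $M$ so that this bound is less than $M/4$. By Rouché's theorem, $\zeta_1\zeta_2/N$ takes every value within distance $M/2$ of $iM$. Thus (6) and complex conjugation give
$$\Big|\int\frac{(\nu_A-\mu)(dx)}{x^2/N-w}\Big|\le C\qquad\text{when }|w\mp iM|\le M/2.\tag{7}$$

*Step 2: test functions.* Let $y(w)=w(w+M)/[2(w^2+M^2)]$. For $w\ge0$ we have $\frac12\min\{1,w/M\}\le y(w)\le1$. Let $F$ be a polynomial with $F(0)=1$ and $0\le F\le1$ on $[0,1]$.

The function $F\circ y$ is finite at infinity and has poles only at $\pm iM$. By Bernstein's inequality, it is bounded on the circles $|w\mp iM|=M/2$ by $C_1^{\deg F}$, for an absolute constant $C_1>1$. Since $\nu_A$ and $\mu$ have equal mass, Cauchy's formula and (7) give
$$\Big|\int F\big(y(x^2/N)\big)\,(\nu_A-\mu)(dx)\Big|\le C\,C_1^{\deg F}.$$
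The measure $\nu_A$ has mass at least $k$ at zero. Applying Proposition 4 to $\mu$, we obtain
$$k\le\int f\,d\mathrm{MP}_t+C\,C_1^{\deg F},\qquad f(x)=\sup_{z\ge x}F\big(y(z^2/N)\big).\tag{8}$$

We use the Fejér polynomials $F_K(\sin^2\theta)=\sin^2(K\theta)/(K^2\sin^2\theta)$, of degree $K-1$. For $K\ge2$ they satisfy
$$0\le F_K(y)\le(1+cK^2y)^{-1}\quad\text{on }[0,1].\tag{9}$$

*Step 3: small rank.* Take $F=F_K$ with $K=2+\lfloor\log r/\log C_1\rfloor$. Under $\mathrm{MP}_t$, the variable $x^2$ has average $tn$ and is at most $4tn$. So the set $\{x^2\ge tn/2\}$ has mass at least $m/8$. By (5), (8) and (9),
$$m-r\le m-cm\min\{1,K^2\tau\}+Cr .$$
If $r\le c_*m$ for a sufficiently small $c_*$, this forces $m\tau\le Cr/K^2\le C\rho$.

*Step 4: large rank.* Let $r>c_*m$. By (5), it suffices to show that $\sqrt\tau\le CJ/\log2m$. This also follows from (5) if $m$ is bounded or $k\le\sqrt m$. Otherwise choose $K=\lfloor c\log m\rfloor\ge2$ so that the error term in (8) is at most $k/2$ for degrees up to $3K$.

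The lower edge $a$ of $\mathrm{MP}_t$ satisfies $a^2/N\ge\gamma^2\tau/4$. So for $x\ge a$ we have $y(x^2/N)\ge y_0$, where $y_0=c\gamma^2\tau\le1/2$. With $T_K$ the Chebyshev polynomial, take
$$F(y)=F_K(y)\;T_K\Big(\frac{1+y_0-2y}{1-y_0}\Big)^2\Big/\,T_K\Big(\frac{1+y_0}{1-y_0}\Big)^2 .$$
On the support of $\mathrm{MP}_t$,
$$f(x)\le4e^{-cK\gamma\sqrt\tau}\,(1+cK^2x^2/N)^{-1}.$$
The integral of the last factor is at most $Cm/(K\sqrt\tau)$. For $n\le4m$ this follows from the density bound, and for $n>4m$ from $x^2\ge tn/4$.

With $u=cK\sqrt\tau$, inequality (8) now gives $ue^{\gamma u}\le Cm/k$. Since $e^{\gamma u}-1\le\gamma ue^{\gamma u}$, we conclude that $u\le CJ$. ∎

This proves the upper bound in Theorem 2.

### 3.3 The Complete Scheme

Let $\hat\eta$ be the smallest integer power of two that is at least $\hat\sigma$. The proposed scheme is
$$\hat G(Y)=Y-\hat\sigma^2H_{\hat\eta}(Y),\tag{10}$$
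with $\hat G(Y)=Y$ if $\hat\sigma\in\{0,\infty\}$.

*Proof of the upper bound in Theorem 1.* The matrix $Y-G^*$ is a projection of $\sigma W$, so $\|Y-G^*\|_F\le\sigma\|W\|_F$. This settles the case $\rho>c_\alpha N$.

Otherwise, on the event of Proposition 7, $0\le\hat\sigma^2/\sigma^2-1\le C_\alpha\rho/N\le1$. Then $\hat\eta$ is one of the two powers of two in $[\sigma,4\sigma)$. Let $E$ be the larger of the two corresponding values of $\|Y-\sigma^2H_\eta-G^*\|_F$. We have
$$\|\hat G-G^*\|_F\le E+(\hat\sigma^2/\sigma^2-1)\big(E+\sigma\|W\|_F\big).$$
Proposition 6 and Markov's inequality complete the proof. ∎

## 4 Lower Bounds

**Definition 8.** A number $t\in(0,1]$ is *hidden* if there are random matrices $A_0,A_1$, independent of $W$, such that $P(\operatorname{rank}A_i>r)\le1/20$ and $\mathbb E\|A_i\|_F^2\le mn$, and the laws of $A_0+W$ and $A_1+\sqrt{1+t}\,W$ are within $1/10$ in total variation.

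**Proposition 9.** *Some $t\ge c\rho/N$ is hidden.*

*Proof of the lower bounds in Theorems 1 and 2.* Let $t$ be hidden. Two sets of observations that have probability at least $0.6$ under the respective laws must intersect. The inequality $|1-\sigma^2/\hat\sigma^2|\le t/4$ cannot hold for both $\sigma^2=1$ and $\sigma^2=1+t$. Hence $\mathcal V_\alpha\ge t/4$.

Now let $g$ and $x$ be as in the definition of $\mathcal R_\alpha$, and put $\hat v=\langle Y-g(Y),Y\rangle/(mn)$. Under either law, $\mathbb E\|Y\|_F^2\le3mn$, and
$$\langle Y-G^*,Y\rangle=\sigma^2\|W\|_F^2+\sigma\langle W,A\rangle$$
has mean $\sigma^2mn$ and variance at most $Cmn$. So $|\hat v-\sigma^2|\le C(\sqrt x+1)/N$ with probability at least $1-\frac14-\frac1{20}-\frac1{10}=0.6$. It follows that $\sqrt x+1\ge ctN$. ∎

We prove Proposition 9 by matching moments, a method that goes back to Lepski, Nemirovski and Spokoiny (1999). Let $J_0$ be a large absolute constant, and let $\phi$ be the density of $W$.

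### 4.1 Independent Spikes: $J\le J_0$

Let $K=\lceil\log_22r\rceil$. For polynomials of degree at most $K$, Markov's polynomial inequality gives $|p'(0)|\le4K^2\max_{[0,1/2]}|p|$. By duality, there are measures $\beta_0,\beta_1$ on $[0,1/2]$, of combined mass at most $r/20$, such that
$$\int p\,d(\beta_0-\beta_1)=tN\,p'(0)\quad\text{for }\deg p\le K,\qquad t=\frac r{80K^2N}.$$
Since $J\le J_0$, we have $t\ge c\rho/N$.

Let $A_i=\sum\sqrt{Ny}\,uv'$. The sum is over the points $y$ of a Poisson process of intensity $\beta_i$, and each point has its own independent uniform unit vectors $u,v$. The expected number of terms is at most $r/20$, so the conditions on rank and norm hold.

The density of $W+\sqrt{Ny}\,uv'$ is $\phi\sum_{j\ge0}y^je_j$, where
$$e_j(Y)=\frac{N^j}{(2j)!}\,\mathbb E_{u,v}\mathrm{He}_{2j}(u'Yv)$$
and $\mathrm{He}$ denotes the Hermite polynomials. With independent copies $\tilde u,\tilde v$,
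$$\int e_j^2\phi=\frac{N^{2j}}{(2j)!}\,\mathbb E\langle u,\tilde u\rangle^{2j}\,\mathbb E\langle v,\tilde v\rangle^{2j}\le\frac{((2j-1)!!)^2}{(2j)!}\le1 .$$
Also $Ne_1\phi=\frac12\Delta\phi$, where $\Delta$ is the Laplacian.

For $s\in[0,1]$, let $Q_s$ be the law of the Poisson sum with intensity $(1-s)\beta_0+s\beta_1$ plus independent Gaussian noise of variance $st$. Then
$$\frac d{ds}\,Q_s*\phi=Q_s*\Big[\frac t2\Delta\phi-\phi\sum_{j\ge1}e_j\int y^j\,d(\beta_0-\beta_1)\Big].$$
The term $j=1$ cancels the Laplacian, and the terms $2\le j\le K$ vanish. The remainder has $L^1$ norm at most $2^{-K}r/20\le1/40$. Integrating over $s$ shows that $t$ is hidden.

### 4.2 Signals of Nearly Full Rank: $J>J_0$

Here $m\ge J_0$ and $k\le m/J_0$. We add a small amount of noise to a signal, and replace the sum by a matrix of rank $r$ with the same first $c\log m$ spectral moments.

The first lemma is used to show that, after a random rotation, the replacement cannot be detected. Let $U,V$ be Haar orthogonal matrices. For matrices $S,B$ of equal size with $m$ rows, put
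$$Z(\theta,S,B)=\mathbb E\exp\big(m\theta\langle USV',B\rangle\big).$$

**Lemma 10.** *Let $S,\tilde S,B$ have operator norm at most one, with $S,\tilde S$ diagonal, and let $1\le K\le\log m$. Assume one of the following.*

*(i) The matrices are $m\times n$ with $n\le2m$, $U$ and $V$ are independent, and $\operatorname{tr}(SS')^j=\operatorname{tr}(\tilde S\tilde S')^j$ for $j\le K$.*

*(ii) The matrices are $m\times m$, $V=U$, and $\operatorname{tr}S^j=\operatorname{tr}\tilde S^j$ for $j\le K$.*

*Then for $m$ larger than an absolute constant and $0\le\theta\le1$,*
$$|\log Z(\theta,S,B)-\log Z(\theta,\tilde S,B)|\le m^2(C\theta)^K.$$

The second lemma produces the replacement.

**Lemma 11.** *Fix $c_0,c_2>0$. Choose $c_1,c_3>0$ sufficiently small, and then $J_0$ sufficiently large. For $J>J_0$, put*
$$K=\lfloor c_1\log m\rfloor,\qquad\delta=c_3\min\{1,J/K\}.$$
*Suppose that $\mu\in\mathcal M$ is supported in $[0,1]$, that $x_1,\dots,x_m\in[0,1]$, and that*
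$$\mu(dx)\ge\frac{c_0m\delta}{\delta^2+x^2}\,dx\quad\text{on }[8\gamma\delta,1/2],\tag{11}$$
$$\Big|\sum_ix_i^{2j}-\int x^{2j}d\mu\Big|\le4^jm^{1-c_2}\quad\text{for }j\le K.\tag{12}$$
*Then there are $\tilde x_1,\dots,\tilde x_m\in[0,1]$, at least $k$ of them zero, with $\sum\tilde x_i^{2j}=\sum x_i^{2j}$ for $j\le K$.*

Let $\nu\in\mathcal M$ have mass $m/2$ at zero, and mass $m/2$ spread over $[0,3/4]$ with density proportional to $\delta/(\delta^2+x^2)$.

**Lemma 12.** *If $n\le2m$ and $\delta$ is smaller than an absolute constant, then $\mu=\nu^{\delta^2/m}$ satisfies (11) with an absolute constant $c_0$.*

Take $K$ and $\delta$ from Lemma 11. Let $b_i$ be the $i/m$ quantile of $\nu/m$. At least $k$ of the $b_i$ are zero, and $|\sum f(b_i)-\int f\,d\nu|$ is at most the total variation of $f$ on $[0,1]$.

Choose a constant $\theta>0$, depending on $c_1$, so small that the errors $m^2(C\theta)^K$ below are at most $1/m$. The constant $J_0$ is fixed last. We use the following fact: if the logarithms of two densities differ by $o(1)$ on a set of probability $1-o(1)$, their total variation distance is $o(1)$.

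**The case $n\le2m$.** Let $B_1=\operatorname{diag}(b_i)$ and $B=B_1+\delta m^{-1/2}W_1$, where $W_1$ is an independent copy of $W$. Let $\mu=\nu^{\delta^2/m}$. This measure is supported in $[0,1]$, and $\|B\|\le3/4+3\delta\le1$ with probability $1-o(1)$.

We check (12) for the singular values of $B$. On the disc $|\zeta-3i|\le1$, the quantile bound and (1) show that $q_\mu$ is within $C$ of the transform of $\nu_{B_1}^{\delta^2/m}$. By Proposition 5(b) and the mean value property, $|q_B-q_\mu|\le C$ on this disc with probability at least $0.98$.

When $\|B\|\le1$, the function $q_B-q_\mu$ is analytic and bounded by $4m$ on $|\zeta|\ge3/2$. The two-constants theorem bounds it by $Cm^{1-c}$ on $|\zeta|=2$. Cauchy's estimate for its Laurent coefficients gives (12), with an absolute $c_2$.

On these events, Lemma 11 gives a diagonal matrix $B_0$ of rank at most $r$ and norm at most one, with $\operatorname{tr}(B_0B_0')^j=\operatorname{tr}(BB')^j$ for $j\le K$. We take the lexicographically smallest solution, and put $B_0=0$ off these events. Set
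$$A_i=\theta\sqrt m\,UB_iV',\qquad t=\theta^2\delta^2 .$$
Then $A_1+\sqrt{1+t}\,W$ has the law of $\theta\sqrt m\,UBV'+W$. Given $B$, its density is
$$\phi(Y)\,e^{-\theta^2m\|B\|_F^2/2}\,Z\big(4\theta,B,Y/(4\sqrt m)\big),$$
in which $B$ may be replaced by its diagonal form. The conditional density of $A_0+W$ is the same expression with $B_0$ in place of $B$.

By Lemma 10(i), the logarithms of these densities differ by at most $1/m$ when $\|Y\|\le4\sqrt m$. That event has probability $1-o(1)$. So the total variation distance is at most $0.02+o(1)$, and $t$ is hidden.

**The case $n>2m$.** Put $x_i=\max\{b_i,\delta\}$, and let $\mu$ be the image of $\nu$ under the same map. Since $\gamma>1/2$, conditions (11) and (12) hold. With $\tilde x_i$ from Lemma 11, let
$$S_0=\operatorname{diag}(\tilde x_i^2),\qquad S_1=\operatorname{diag}(x_i^2),\qquad\varepsilon=\theta m/N,\qquad1+t=(1-\varepsilon\delta^2)^{-1}.$$
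Then
$$(I-\varepsilon S_0)^{-1}=I+\Sigma_0,\qquad(I-\varepsilon S_1)^{-1}=(1+t)I+\Sigma_1,$$
where each $\Sigma_i$ is positive semidefinite, of rank at most $r$ and norm at most one. Take $A_i=U\Sigma_i^{1/2}W_1$. Given $U$, the columns of $Y$ are independent with covariance $U(I-\varepsilon S_i)^{-1}U'$. The density of $Y$ is therefore
$$\phi(Y)\exp\Big(-\frac n2\sum_{j\ge2}\frac{\varepsilon^j}j\operatorname{tr}S_i^j\Big)\,Z\Big(5\theta,S_i,\frac{YY'-nI}{10N}\Big),$$
with $V=U$.

The two exponents differ by at most $mn\varepsilon^{K+1}\le m^2\theta^{K+1}$. Under both laws, $\|YY'-nI\|\le10N$ with probability $1-o(1)$. Lemma 10(ii) shows that $t$ is hidden.

In both cases $t\ge c\delta^2m/N$. Since $r\ge m/2$, this is at least $c\rho/N$. The proof of Proposition 9 is complete. ∎

## Appendix

### A.1 Proof of Lemma 10

We use loop equations, as in Collins, Guionnet and Maurel-Segala (2009) and Chatterjee (2019), and apply them to the difference of two Gibbs measures. In case (ii) we write $n=m$.

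Regard $U:E_1\to F_1$, $V:E_2\to F_2$, $S:E_2\to E_1$ and $B:F_2\to F_1$ as maps between four distinct spaces. In case (ii), identify $E_1$ with $E_2$ and $F_1$ with $F_2$. A *loop* is a cyclically composable word in these maps and their transposes. Its *degree* is the number of its letters $U,U',V,V'$. A loop of degree zero involves only $S$ or only $B$.

For a list of loops $\mathbf w=(w_1,\dots,w_l)$, let $\mathcal E_S(\mathbf w)$ be the expectation of $\prod n^{-1}\operatorname{tr}w_i$ under the probability measure with density proportional to $\exp(m\theta\operatorname{tr}w_*)$, where $w_*=USV'B'$. Then $|\mathcal E_S|\le1$ and $\partial_\theta\log Z=mn\,\mathcal E_S(w_*)$.

Suppose that $w_1$ has degree $d\ge1$. After rotating and transposing, it begins with $U$ or $V$. We treat $U$; for $V$, replace $m-1$ below by $n-1$. Differentiate along $U\mapsto e^{sX_{ab}}U$, where $X_{ab}=e_ae_b'-e_be_a'$ and $e_a$ are the coordinate vectors. Apply this derivative to the product of the entry $(w_1)_{ab}$, the other traces, and the density. The result has Haar integral zero. Sum over $a,b$, using
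$$\sum_{a,b}(PX_{ab}Q)_{ab}=\operatorname{tr}P\operatorname{tr}Q-\operatorname{tr}PQ',\qquad\sum_{a,b}P_{ab}\operatorname{tr}(X_{ab}Q)=\operatorname{tr}PQ-\operatorname{tr}PQ'.$$

The derivative of the first letter gives $(m-1)\operatorname{tr}w_1$. Solving for this term expresses $\mathcal E_S(\mathbf w)$ as a signed sum of values of $\mathcal E_S$, with coefficients that do not depend on $S$. If $d^*$ is the total degree of the list, the terms are as follows.

1. **Splittings** replace $w_1$ by two loops of degrees $d',d''<d$, with $d'+d''\le d$. When the differentiated letter is $U'$, we cancel it cyclically against the first letter. Each value of $d''$ occurs at most twice. The coefficient is at most $n/(m-1)\le3$.
2. **Twists** replace $w_1$ by a loop of the same degree. There are at most $d$ of them, with coefficient at most $2/m$.
3. **Mergers** join $w_1$ to another loop of positive degree. There are at most $2d^*$ of them, with coefficient at most $2/m^2$.
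4. **Extensions** join $w_1$ to $w_*$. There are at most four of them, with coefficient at most $2\theta$.

Give a loop of degree $d\ge1$ the weight $\Omega(d)=200^{2d-1}/d^2$, and put $\Omega(0)=1$. The weight of a list is the product of the weights of its loops. For $d,e\ge1$,
$$\Omega(d-1)\le\frac{\Omega(d)}{200},\qquad\sum_{j=1}^{d-1}\Omega(j)\Omega(d-j)\le\frac{7\,\Omega(d)}{200},\qquad\Omega(d+e)\le200\,e^2\,\Omega(d)\Omega(e).$$

Let $\Delta_j$ be the supremum of $|\mathcal E_S(\mathbf w)-\mathcal E_{\tilde S}(\mathbf w)|$ divided by the weight of $\mathbf w$, over lists with total degree at most $2j$ and at most $j$ letters $S,S'$. Always $\Delta_j\le2$. For $j\le K$, lists of total degree zero contribute nothing, by hypothesis. For the other lists, the four types of terms give
$$\Delta_j\le\Big(\frac{48}{200}+\frac{CK}m+\frac{CK^3}{m^2}\Big)\Delta_j+C\theta\,\Delta_{j+1}.$$
The bracket is at most $1/2$ for large $m$. Hence $\Delta_1\le2(C\theta)^K$, and integration in $\theta$ proves the lemma. ∎

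### A.2 Proof of Lemma 11

*Step 1: a polynomial inequality.* Let $p$ have degree at most $K$ and be nonnegative on $[0,1]$. For $0<a'<b'\le1$, let $\chi$ map the complement of $[a'^2,b'^2]$ conformally onto the unit disc, with $\chi(\infty)=0$. The function $|p\chi^K|$ is subharmonic there. Integrating against harmonic measure from zero gives
$$p(0)\le\Big(\frac{b'+a'}{b'-a'}\Big)^K\int_{a'}^{b'}\frac{2a'b'\,p(x^2)\,dx}{\pi x\sqrt{(x^2-a'^2)(b'^2-x^2)}}.$$
For $a\le1/16$, average this over $a'\in[a,2a]$ and $b'\in[1/4,1/2]$ to obtain
$$p(0)\le Ce^{CKa}\int_a^{1/2}p(x^2)\,\frac a{x^2}\,dx .$$

Put $u=K\delta$, so that $1\le u\le c_3J$, and take $a=8\gamma\delta+1/K\le9\delta$. For $x\ge a$ we have $a/x^2\le Cu\,\delta/(\delta^2+x^2)$. So (11) gives
$$m\,p(0)\le Cue^{C\gamma u}\int p(x^2)\,d\mu ,$$
where constants may now depend on $c_0$. The definition of $J$ implies $m/k\ge Je^{\gamma J/2}$. For small $c_3$ we therefore have $\int p(x^2)\,d\mu\ge2k\,p(0)$.

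Let $\|p\|_1$ be the sum of the absolute values of the coefficients $p_j$ of $p$. Expansion in Legendre polynomials gives $\|p\|_1\le C^K\int_{1/4}^{1/2}p(x^2)\,dx$. Since $\delta\ge1/K$, it follows that $\int p(x^2)\,d\mu\ge mC^{-K}\|p\|_1$. Average the two lower bounds and apply (12). For small $c_1$ and large $m$,
$$\sum_ip(x_i^2)\ge k\,p(0)+\|p\|_1 .\tag{13}$$

*Step 2: equal weights.* We use a fixed point argument of the kind employed for designs by Kane (2015). For $e\in\{-1,1\}^K$, inequality (13) says that the functional
$$p\mapsto\sum_ip(x_i^2)-k\,p(0)+\sum_{j=1}^Ke_jp_j$$
is nonnegative on polynomials of degree at most $K$ that are nonnegative on $[0,1]$. It is therefore represented by a measure $\mu_e$ of mass $r$ on $[0,1]$. Multilinear interpolation extends this representation continuously to $e\in[-1,1]^K$.

Let $Q_e:(0,r]\to[0,1]$ be the quantile function of $\mu_e$, and put $z_i(e)=\int_{i-1}^iQ_e$ for $i\le r$. These points depend continuously on $e$. Since $Q_e^j$ is monotone, the errors
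$$\epsilon_j(e)=\sum_iz_i(e)^j-\int z^j\,d\mu_e$$
lie in $[-1,1]$. By Brouwer's theorem, $e=-\epsilon(e)$ for some $e$. At this point $\sum z_i^j=\sum x_i^{2j}$ for $1\le j\le K$. Take the numbers $\sqrt{z_i}$ together with $k$ zeros. ∎

### A.3 Proof of Lemma 12

Put $t=\delta^2/m$. Fix $x>0$ in $[8\gamma\delta,1/2]$, and let $\zeta=x+i\eta$ with $\eta\downarrow0$. Let $q=q_{\nu^t}(\zeta)$. Take imaginary parts in $q=\Phi_{\nu,t}(q)$ and use $\operatorname{Im}\zeta_i\ge t\operatorname{Im}q$. This gives
$$t\int\frac{|\zeta_2|^2+s^2}{|s^2-\zeta_1\zeta_2|^2}\,\nu(ds)\le1.\tag{14}$$
By (14) and the Cauchy–Schwarz inequality, $t|q|\le\delta$. The atom of $\nu$ at zero gives $|\zeta_1|\ge\delta/\sqrt2$. Also $|\zeta_1-\zeta_2|\le2\gamma\delta^2/x\le\delta/4$. Hence $\zeta_1$ and $\zeta_2$ have comparable moduli, and their arguments differ by less than $\pi/2$.

Let $w$ be the square root of $\zeta_1\zeta_2$ in the upper half-plane. Its argument is the average of those of $\zeta_1$ and $\zeta_2$. For small $\eta$ we therefore have
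$$|w|\le x+2\delta,\qquad\operatorname{Im}w\le C(\operatorname{Im}\zeta_1+\operatorname{Im}\zeta_2)\le Ct\operatorname{Im}q+o(1)\le C\delta .$$
Since $|w|\le C|\zeta_2|$, the integrand in (14) is at least
$$\frac{c}{(s-|\operatorname{Re}w|)^2+(\operatorname{Im}w)^2}.$$

Restrict the integral to the interval of length $\operatorname{Im}w$ that starts at $|\operatorname{Re}w|$. This interval lies in $[0,x+C\delta]\subset[0,3/4]$, where the density of $\nu$ is at least $cm\delta/(\delta^2+x^2)$. Thus $\operatorname{Im}w\ge ctm\delta/(\delta^2+x^2)$, and so
$$\liminf_{\eta\downarrow0}\operatorname{Im}q\ge\frac{cm\delta}{\delta^2+x^2}.$$
The absolutely continuous part of $\nu^t$ has density $\frac2\pi\lim_{\eta\downarrow0}\operatorname{Im}q$ almost everywhere. This proves (11). ∎
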